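# Worst-case Quadratic Loss Bounds for Gradient Descent from the Pythagorean Theorem

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the worst-case bounds of Cesa-Bianchi, Long and Warmuth for on-line linear prediction by gradient descent. Each instance is given one extra coordinate of its own, chosen so that all instances have the same length. This changes no prediction and makes the data exactly linear. At the optimal learning rate it also turns each update into an orthogonal projection, so the optimal loss bound follows from the Pythagorean theorem. The same argument gives their bound for every admissible learning rate, with the original constants and in any real inner product space. The cross term that the usual proofs must estimate on each trial does not arise.

**Keywords:** on-line learning, Widrow-Hoff algorithm, gradient descent, Kaczmarz's method, inner product spaces.

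## 1 Introduction

This paper concerns on-line prediction of real numbers from vectors in a real inner product space $\mathcal X$. In each trial $t=1,\dots,m$, the learner

- sees an instance $x_t\in\mathcal X$,
- announces a prediction $\hat y_t$,
- is told the outcome $y_t$ and pays $(y_t-\hat y_t)^2$.

The examples may be chosen by an adversary. The learner's total loss is compared with that of a fixed linear predictor $x\mapsto(w,x)$.

The classical algorithm for this problem is on-line gradient descent, **GD**, which goes back to Kaczmarz [Kac37] and Widrow and Hoff [WH60]. Mycielski [Myc88] and Faber and Mycielski [FM91] bounded its loss on noise-free sequences, where some $w$ fits every example. Cesa-Bianchi, Long and Warmuth [CLW93] treated arbitrary sequences and found a learning rate whose worst-case guarantee is exactly optimal.

Their proof follows the squared distance from the hypothesis to $w$. Noise contributes a term of unknown sign to each change in this distance, and they control it by an inequality with an adjustable weight. Later treatments [KW97, Sch06] shorten the algebra and keep this plan. The simplest one known to us is in Schapire's lectures [Sch06], and we recall it in Section 5.

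We instead remove the noise by giving each example a private coordinate. This device is not ours. Herman, Lent and Hurwitz [HLH80] used it for inconsistent linear systems. Klasner and Simon [KS95] and Freund and Schapire [FS99] used it for linear classification. The closest earlier work is that of Crammer, Dekel, Shalev-Shwartz and Singer [CDSS03] (see also [CDK+06]), who reduce noisy to noise-free regression for an algorithm with the varying rate $1/(\|x_t\|^2+\gamma)$. When all instances have equal norm, that algorithm is a case of **GD**, and our proof of the tuned bound is then essentially their reduction.

In those works every instance is padded *by* the same amount. We pad every instance *to* the same length, which makes fixed-rate **GD** itself a projection method even when the norms differ. We have not found this derivation of the bounds of [CLW93] in the literature.

## 2 Overview of results

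For a fixed sequence of examples, write

$$L=\sum_t(y_t-\hat y_t)^2,\qquad L_w=\sum_t\big(y_t-(w,x_t)\big)^2,\qquad L_W=\inf_{\|w\|\le W}L_w,$$

where the $\hat y_t$ are the predictions of **GD**. The main theorem of [CLW93], their Theorem 4.3, says that if $\max_t\|x_t\|\le X$ and $L_W\le E$, then **GD** with learning rate $W/\big(X(WX+\sqrt E)\big)$ satisfies

$$L\le L_W+2WX\sqrt E+(WX)^2. \tag{2.1}$$

We prove this as Theorem 4.2.

The idea is as follows. Write the learning rate as $1/R^2$ and pad each instance to length $R$. A padding coordinate is never seen again, so it does not affect the predictions. The comparison vector $w$, however, can use that coordinate to cancel its error, and so extends to an exact solution $u$. Each update now deletes one orthogonal component, of length $|y_t-\hat y_t|/R$, from the difference between $u$ and the hypothesis. By the Pythagorean theorem,

$$L\le R^2\|u\|^2.$$

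Writing out the right-hand side gives (2.1).

Padding to other lengths gives Theorem 4.1 of [CLW93], which covers every rate in $(0,2/X^2)$. It is also our Theorem 4.1. Neither proof relies on any outside result.

Section 3 defines the algorithm and Section 4 contains the complete proofs. Section 5 compares them with the standard argument, and Section 6 concludes.

## 3 Preliminaries

We write $(\cdot,\cdot)$ for the inner product and $\|\cdot\|$ for its norm. The space $\mathcal X$ need not be complete or finite-dimensional.

Given a learning rate $\eta\ge0$, the algorithm $\mathbf{GD}_\eta$ starts from $\hat w_1=0$ and on trial $t$ computes

$$\hat y_t=(\hat w_t,x_t),\qquad e_t=y_t-\hat y_t,\qquad \hat w_{t+1}=\hat w_t+\eta e_tx_t.$$

Thus $L=\sum_te_t^2$ and

$$\hat y_t=\eta\sum_{i<t}e_i\,(x_i,x_t). \tag{3.1}$$

Note that (3.1) involves only inner products between instances from different trials.

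## 4 Upper bounds for gradient descent

Throughout this section, $(x_1,y_1),\dots,(x_m,y_m)$ is an arbitrary sequence in $\mathcal X\times\mathbb R$.

### 4.1 Equalizing the size of the instances

**Lemma 4.1:** *For all $\eta>0$, $R>\max_t\|x_t\|$ and $w\in\mathcal X$, the loss of $\mathbf{GD}_\eta$ satisfies*

$$\eta(2-\eta R^2)\,L\le\|w\|^2+\sum_t\frac{\big(y_t-(w,x_t)\big)^2}{R^2-\|x_t\|^2}. \tag{4.1}$$

**Proof.** Work in the orthogonal sum $\mathcal X\oplus\mathbb R^m$, and let $b_1,\dots,b_m$ be the standard basis of $\mathbb R^m$. With $\lambda_t=\sqrt{R^2-\|x_t\|^2}$, put

$$z_t=x_t+\lambda_tb_t,\qquad u=w+\sum_t\frac{y_t-(w,x_t)}{\lambda_t}\,b_t.$$

Then $\|z_t\|=R$, $(u,z_t)=y_t$, and $(z_i,z_t)=(x_i,x_t)$ for $i\ne t$. By (3.1), the vector $d_t=u-\eta\sum_{i<t}e_iz_i$ therefore satisfies $(d_t,z_t)=y_t-\hat y_t=e_t$. Hence

$$\|d_{t+1}\|^2=\|d_t-\eta e_tz_t\|^2=\|d_t\|^2-\eta(2-\eta R^2)\,e_t^2. \tag{4.2}$$

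The total decrease is at most $\|d_1\|^2=\|u\|^2$, which is the right-hand side of (4.1). □

When $\eta=1/R^2$, the vector $\eta e_tz_t$ is the component of $d_t$ along $z_t$, and (4.2) is the Pythagorean theorem.

If $\max_t\|x_t\|\le X<R$, the lemma gives

$$\eta(2-\eta R^2)\,L\le\|w\|^2+\frac{L_w}{R^2-X^2}. \tag{4.3}$$

Each of the two theorems comes from one choice of $R$ in (4.3).

**Theorem 4.1** ([CLW93, Theorem 4.1])**:** *Let $0<\beta<2$, $0<c\le1$ and $X>0$, and suppose $\max_t\|x_t\|\le X$. Then the loss of $\mathbf{GD}_{\beta/X^2}$ satisfies*

$$L\le\inf_{w\in\mathcal X}\left[\frac{X^2\|w\|^2}{\beta(2-\beta)c}+\frac{L_w}{(2-\beta)^2c(1-c)}\right].$$

*For $c=1$, the second term is read as $0$ if $L_w=0$ and as $\infty$ otherwise. The choice $\beta=2/3$, $c=1/2$ gives $L\le2.25\inf_w\big[X^2\|w\|^2+L_w\big]$.*

**Proof.** Let $\eta=\beta/X^2$ and $c<1$. Take $R^2=X^2+(2-\beta)(1-c)/\eta$. Then (4.3) reads

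$$\eta(2-\beta)c\,L\le\|w\|^2+\frac{\eta L_w}{(2-\beta)(1-c)}.$$

Divide by $\eta(2-\beta)c$. For $c=1$, fix $w$ and let $c\uparrow1$. □

### 4.2 Tuning $\eta$

**Theorem 4.2** ([CLW93, Theorem 4.3])**:** *Let $E,W,X\ge0$, and suppose $\max_t\|x_t\|\le X$ and $L_W\le E$. Set*

$$\eta=\frac{W}{X(WX+\sqrt E)},$$

*with $\eta=0$ if $WX=0$. Then the loss of $\mathbf{GD}_\eta$ satisfies*

$$L\le L_W+2WX\sqrt E+(WX)^2.$$

This $\eta$ equals the rate $G(E,W,X)/X^2$ of [CLW93] whenever the latter is defined.

**Proof.** Suppose $E,W,X>0$, and take $R^2=1/\eta=X^2+X\sqrt E/W$. Taking the infimum over $\|w\|\le W$ in (4.3) gives

$$L\le\Big(X^2+\frac{X\sqrt E}{W}\Big)\Big(W^2+\frac{W L_W}{X\sqrt E}\Big)=L_W+WX\Big(\sqrt E+\frac{L_W}{\sqrt E}\Big)+(WX)^2,$$

and $L_W/\sqrt E\le\sqrt E$.

Two boundary cases remain. If $WX=0$, then **GD** and every $w$ with $\|w\|\le W$ predict $0$ throughout, so $L=L_W$. If $WX>0$ and $E=0$, then $\eta=1/X^2$ and $L_W=0$. In this case (4.3) gives $\eta(2-\eta R^2)L\le W^2$ for every $R>X$, and we let $R\downarrow X$. □

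**Normalized loss.** For nonzero instances, running **GD** with rate $\beta/\|x_t\|^2$ on trial $t$ produces the same hypotheses as running $\mathbf{GD}_\beta$ on the examples $(x_t/\|x_t\|,\ y_t/\|x_t\|)$. The two theorems with $X=1$ therefore also give the normalized bounds in Theorem 4.2 and Corollary 4.1 of [CLW93].

## 5 A comparison to the standard proof

Put $r_t=y_t-(w,x_t)$ and $\beta=\eta X^2$. The standard proof has two ingredients. The first is the telescoping identity

$$\|\hat w_t-w\|^2-\|\hat w_{t+1}-w\|^2=\eta\big(2-\eta\|x_t\|^2\big)e_t^2-2\eta e_tr_t. \tag{5.1}$$

The second is a weighted estimate of its last term,

$$2e_tr_t\le\theta e_t^2+r_t^2/\theta\qquad(\theta>0). \tag{5.2}$$

In [CLW93] these steps occupy Lemmas 4.1–4.3, and Lemma 4.5 then verifies a joint choice of the weight and the learning rate. The shorter version [Sch06], stated there for $X=1$, starts from the right invariant: the left side of (5.1) is at least $\eta e_t^2-\eta r_t^2/(1-\beta)$. This amounts to choosing $\theta=1-\beta$, and applies to $\beta<1$. One then sums and optimizes $\beta$.

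That version is already short, and what we save is steps of reasoning more than lines of text. At the price of defining $z_t$ and $u$, the proof in Section 4 is simpler in three ways.

1. **Only the noise-free calculation is needed.** Equation (4.2) is (5.1) with $r_t=0$. There is no cross term, and neither (5.2) nor the Cauchy–Schwarz inequality nor convexity is used. Every step in the proof of Lemma 4.1 is an equality except $\|d_{m+1}\|^2\ge0$.

2. **There is no invariant or weight to guess.** Once the instances have length $R$, the extra coordinates of $u$ are forced by $(u,z_t)=y_t$. The rate $1/R^2$ is forced by asking that the update be a projection. The factor $1/(1-\beta)=R^2/(R^2-X^2)$ of the standard invariant then appears on evaluating $R^2\|u\|^2$.

3. **The tuning can be read off.** With $R^2=X^2+\lambda^2$, the bound is the product $(X^2+\lambda^2)(W^2+L_W/\lambda^2)$. Only the terms $\lambda^2W^2$ and $X^2L_W/\lambda^2$ depend on $\lambda$. Equating them at $L_W=E$ gives the learning rate of Theorem 4.2.

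The two proofs are related by $\theta=\eta\lambda_t^2$. The coordinate of $d_{m+1}$ along $b_t$ is $r_t/\lambda_t-\eta\lambda_te_t$, and its square is $\eta$ times the slack in (5.2). Thus all $m$ uses of (5.2) are absorbed into the step of dropping the final squared distance, which the standard proof must take as well.

## 6 Discussion and conclusions

We have shown that the bounds of [CLW93] for noisy sequences are the noise-free bound applied to instances of a common length $R$. Their auxiliary parameter $c$ is a reparametrization of $R$. Their optimal choice satisfies $(2-\beta)c=1$, which is exactly the condition $\eta R^2=1$ that the update be an orthogonal projection.

The reduction loses nothing in the worst case, as the one-trial example of [CLW93, Theorem 7.1] shows. Present an instance of norm $X$ and an outcome $\pm(WX+\sqrt E)$, with sign opposite to the prediction. Then $L_W=E$, while any learner pays at least $E+2WX\sqrt E+(WX)^2$.

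Lemma 4.1 also retains more information than the two theorems use. The error of $w$ on trial $t$ is divided by $R^2-\|x_t\|^2$ rather than by $R^2-X^2$, so noise on short instances is charged less.
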